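# HOW MUCH CAN TIME-VARYING MOMENTUM ACCELERATE A GRADIENT FLOW WITH THE SAME GAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time second-order optimization dynamics have the form $\dot x=-\theta u$, $\dot u=\omega(\nabla f(x)-u)$. We compare them with the flow $\dot x=-\theta\nabla f(x)$ at equal total gain $\int\theta\,dt$, with initial momentum between zero and the initial gradient. Suppose that $\omega/\theta$ is a prescribed positive continuous function of the gain spent so far. Over $\mu$-strongly convex functions of arbitrary dimension and smoothness constant, the infimal total gain that guarantees a reduction of the distance to the minimizer by a factor $\rho$ is exactly
$$\frac{2}{3\mu}\Big(\log\frac{1+\rho}{2\rho}+1-\rho\Big).$$
The best acceleration factor therefore tends to $3/2$. The lower bound uses a convex function containing a Toda lattice. The same bound holds for state-dependent gains with $\omega\ge4\mu\theta$. For unrestricted nonnegative gains we find the exact asymptotic factor on quadratics with spectrum in $[\mu,L]$, which tends to $2$ as $L/\mu\to\infty$.

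**Keywords.** Fixed-time convergence; Lower bounds; Second-order dynamics; Time-varying coefficients; Toda lattice.

## 1. INTRODUCTION

A continuous-time optimization method can be made as fast as one likes by changing its clock. Fixed-time methods do this deliberately. The first-order flow of [10] is $\dot x=-\theta\nabla f(x)$, where the gain $\theta$ depends on time and blows up at the minimizer. Its orbits are those of the gradient flow, and its progress is determined by the total gain $s(t)=\int_{t_0}^t\theta$. On $\mu$-strongly convex functions, its worst-case reduction of the distance to the minimizer is $e^{-\mu s(t)}$.

Building on [2], Nguyen, Eberhard, Yu, and Li [9] replaced the gradient in this flow by a filtered gradient, and gave the filter a time-varying gain of its own. They established fixed-time convergence and reported faster convergence in experiments. Their design raises a question that it does not answer. Enlarging $\theta$ speeds up the first-order flow just as well, so how much can the second gain contribute when $\theta$ is the same for both methods?

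Several normalizations have been used to separate acceleration from rescaling of time. Muehlebach and Jordan [8] obtained lower bounds for autonomous methods from their linearizations. Ushiyama, Sato, and Matsuo [15] normalized a given model by the spectrum of its Jacobian. Fast rates from growing coefficients and from nonlinear feedback appear in [6] and [12], without a comparison at equal total gain.

For the heavy-ball equation with constant coefficients, sharp function-value rates are due to Aujol, Dossal, and Rondepierre [1]. Pasechnyuk-Vilensky and Takáč [11, Theorem 3.1] recently proved their sharpness for distances on smooth functions, using self-similar spirals. Measured in total gain, these results give the factor $3/2$ for the best *constant* ratio of the two gains. They leave open whether a varying ratio can do better, for instance by alternating light damping with bursts of heavy damping. For variable coefficients, performance estimation gives upper bounds [7, 14], including one for the continuous limit of the information-theoretic exact method (ITEM) [13]. The oracle lower bound for ITEM [3] counts gradient evaluations. It does not constrain the total gain, since arbitrarily many evaluations can be made with arbitrarily little gain.

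This paper determines the exact minimax reduction factor, for every value of the total gain, over all prescribed positive continuous ratios (Theorem 3.1). The worst case is taken over all dimensions and smoothness constants. The upper bound comes from the known ITEM flow followed by a straight segment, and our contribution is the matching lower bound. We construct a strongly convex function whose partial derivatives are essentially at most one on a polyhedron. We then confine the trajectory to that polyhedron by Toda interactions, whose integrability prevents the confining forces from raising the largest velocity.

The same lower bound holds for all feedback gains whose ratio is at least $4\mu$ (Theorem 3.2). On quadratics we remove every restriction on the ratio and find the sharp exponent (Theorem 4.1). This yields a lower bound on settling times when $\theta$ is bounded by a nonincreasing function of the gradient norm.

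Section 2 introduces the dynamics and their total gain. Section 3 treats strongly convex functions, and Section 4 treats quadratics and settling times.

## 2. SECOND-ORDER DYNAMICS AND THEIR TOTAL GAIN

Let $\mathcal F_\mu$ be the set of all $C^2$, $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient, where $d$ and the Lipschitz constant are arbitrary. The minimizer is denoted by $x^*$. Fix $c_0\in[0,1]$ and consider
$$\begin{cases}\dot x=-\theta(t)u,\\ \dot u=\omega(t)(\nabla f(x)-u),\\ x(t_0)=x_0,\quad u(t_0)=c_0\nabla f(x_0),\end{cases}\tag{2.1}$$
where $\theta,\omega\ge0$ are locally integrable on $[t_0,T)$. The *total gain* is $s(t)=\int_{t_0}^t\theta$. State-dependent gains become functions of $t$ along a trajectory. A statement about all solutions of (2.1) for one fixed $f$ therefore covers feedback laws, even those that know $f$.

**Proposition 2.1.** *Let $a,b,e\ge0$ be locally integrable, and suppose that*
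$$\dot x=-av,\qquad \dot v=b(\nabla f(x)-v)-ev,\qquad v(t_0)=c_0\nabla f(x_0).$$
*Then $x$ is the first component of a solution of (2.1) with $\theta\le a$ and $\omega\ge b$.*

*Proof.* Let $\dot c=b(1-c)-ec$ and $c(t_0)=1$, so that $0<c\le1$. Then $u=v/c$ satisfies (2.1) with $\theta=ac$ and $\omega=b/c$. □

Writing the symbols of [9] with tildes, the system [9, (3.1)] is
$$\dot x=-\tilde\theta\tilde u,\qquad \dot{\tilde u}=(\tilde\lambda\tilde\omega-\tilde\ell)(\nabla f(x)-\tilde\alpha\tilde u).$$
Suppose that $\tilde\ell\le0$, that $\tilde\alpha$ is nonincreasing, and that $\tilde\alpha(t_0)\tilde u(t_0)=c_0\nabla f(x_0)$. Before the settling time, Proposition 2.1 applies with
$$v=\tilde\alpha\tilde u,\qquad a=\tilde\theta/\tilde\alpha,\qquad b=\tilde\alpha(\tilde\lambda\tilde\omega-\tilde\ell),\qquad e=-\dot{\tilde\alpha}/\tilde\alpha .$$
Under hypothesis (2) of [9, Theorem 3.1], it gives $\omega\ge L\theta$, where $L$ is the Lipschitz constant of $\nabla f$.

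If $\theta$ and $\omega$ are positive continuous functions of $t$ alone, we may use $s$ as time. With a prime denoting $d/ds$, we obtain
$$x'=-u,\qquad u'=\sigma(s)(\nabla f(x)-u),\tag{2.2}$$
where $\sigma=\omega/\theta$. A *schedule* is any continuous function $\sigma:(0,S]\to(0,\infty)$. It need not be integrable at $0$. With $\Omega(y,s)=\int_y^s\sigma$ and $e^{-\infty}=0$, the second equation and its initial condition mean
$$u(s)=e^{-\Omega(0,s)}c_0\nabla f(x_0)+\int_0^se^{-\Omega(y,s)}\sigma(y)\nabla f(x(y))\,dy.\tag{2.3}$$
Thus $u(s)$ is a convex combination of $c_0\nabla f(x_0)$ and past gradients, and Picard iteration gives a unique solution.

Allowing a singularity at $0$ includes every equation $\ddot x+a(t)\dot x+b(t)\nabla f(x)=0$ started at rest, with $a,b$ continuous and $b>0$. Indeed, let $\dot\theta+a\theta=b$ with $\theta(t_0)=0$, and put $u=-\dot x/\theta$ and $\sigma=b/\theta^2$. In this case $s(t)$ is the distance that the method would travel on a linear function of unit slope.

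## 3. EXACT ACCELERATION ON STRONGLY CONVEX FUNCTIONS

For $S>0$, define
$$W_\mu(S)=\inf_{\sigma}\ \sup_{f\in\mathcal F_\mu,\ x_0\ne x^*}\frac{\|x(S)-x^*\|}{\|x_0-x^*\|},$$
where $\sigma$ ranges over schedules and $x$ solves (2.2). Let $\rho(S)\in(0,1)$ be the unique solution of
$$S=\frac23\Big(\log\frac{1+\rho}{2\rho}+1-\rho\Big).\tag{3.1}$$
Since $\rho e^{3S/2}=\frac12(1+\rho)e^{1-\rho}$, we have $e^{-3S/2}\le\rho(S)\le\frac e2e^{-3S/2}$. Replacing $(f,u,\theta)$ by $(f/\mu,u/\mu,\mu\theta)$, we assume $\mu=1$ in all proofs of this section.

Define smooth functions $\alpha\ge1$, $\beta$, $A$ and $r$ of $s\ge0$ by
$$s=\frac23\Big(\log\frac{\alpha+1}2+\frac12-\frac1{\alpha+1}\Big),\quad \beta=\frac13\Big(\alpha-\frac2{\alpha+1}\Big),\quad A=\frac{\alpha^2-1}2,\quad r=\frac\beta\alpha .$$
Then $\alpha'=\frac{3(\alpha+1)^2}{2(\alpha+2)}$, and direct calculation gives
$$\alpha'\beta=A,\qquad\beta'=\alpha'-\alpha,\qquad s+r=\frac23\Big(\log\frac{\alpha+1}2+1-\frac1\alpha\Big).\tag{3.2}$$
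The function $r$ is strictly increasing, with $r(0)=0$, $r'(0)=1$ and $r<1/3$. Given $S$, let $\bar s$ solve $\bar s+r(\bar s)=S$, and put $\bar r=r(\bar s)$ and $\bar\alpha=\alpha(\bar s)$. By (3.1) and (3.2), $\bar\alpha=1/\rho(S)$.

We begin with the upper bound. The schedule
$$\sigma_*=\frac{\alpha'}\beta=\frac{9(\alpha+1)^3}{2(\alpha-1)(\alpha+2)^2}>\frac92$$
is the ITEM flow $\ddot x+3\coth(t)\dot x+2\nabla f(x)=0$ of [7], under the substitution $\alpha=\cosh t$. The Lyapunov function below is the continuous form of the one in [13].

**Lemma 3.1.** *The schedule $\sigma_*$ gives $\|x(s)-x^*\|\le e^{1/2-3s/2}\|x_0-x^*\|$ for all $s$ and all $f\in\mathcal F_1$. Moreover, $W_1(S)\le\rho(S)$.*

*Proof.* Assume $x^*=0$ and $f(0)=0$. The function $h=f-\frac12\|\cdot\|^2$ is convex and satisfies $0\le h(x)\le\langle\nabla h(x),x\rangle$. Put $z=\alpha x-\beta u$. The first two identities in (3.2) and $\sigma=\alpha'/\beta$ give $z'=-\alpha'\nabla h(x)$ and
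$$\Big(\tfrac12\|z\|^2+Ah(x)\Big)'=A'h(x)-\alpha\alpha'\langle\nabla h(x),x\rangle\le(A'-\alpha\alpha')h(x).\tag{3.3}$$
As $A'=\alpha\alpha'$, we obtain $\|z\|\le\|x_0\|$. Also $(Ax)'=\alpha'z$, so
$$\|x\|\le\frac2{\alpha+1}\|x_0\|\le e^{1/2-3s/2}\|x_0\|.$$

Setting $\sigma=0$ after $\bar s$ would give $x(S)=z(\bar s)/\bar\alpha$, whose norm is at most $\rho(S)\|x_0\|$. We approximate this choice by schedules, uniformly in $f$. For $s\ge\bar s$, redefine $A(s)=A(\bar s)e^{-j(s-\bar s)}$. Continue $\alpha$ and $\beta$ by the first two identities in (3.2), and put $\sigma=\alpha'/\beta$.

Fix $S'\in(\bar s,S)$. As $j\to\infty$, we have $\alpha\to\bar\alpha$ and $\beta\to\bar\alpha(S-s)$ uniformly on $[\bar s,S']$. Hence $\sigma$ is a schedule on $(0,S']$ for large $j$. Inequality (3.3) still gives $\|z\|\le\|x_0\|$. Since $\beta x'=z-\alpha x$, we get $\|x\|\le m\|x_0\|$, where $\beta m'=1-\alpha m$ and $m(\bar s)=1$. As $j\to\infty$,
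$$m(S')\to\rho(S)+(1-\rho(S))(S-S')/\bar r.$$
This limit bounds $W_1(S')$. Keeping $S'$ fixed and letting $S\downarrow S'$ completes the proof. □

We now construct the hard function. As in the Huber example of [4], the aim is to keep a gradient constant along the motion. As in [3], the coordinates are released one block at a time.

For a large integer $K$, set $b=\bar s/K$ and $r_k=r(kb)$. Define $s_k=kb$ for $0\le k\le K$, and
$$p_k=s_k+r_k,\quad a_k=1-r_k-b\quad(1\le k\le K),\qquad p_{K+1}=s_K+1,\quad a_{K+1}=0.\tag{3.4}$$
Given $n_{K+1}>0$, define positive weights $n_K,\dots,n_1$ by
$$a_kr_kn_k=b\sum_{l>k}n_l(p_l-s_k).\tag{3.5}$$

**Lemma 3.2.** *As $K\to\infty$,*
$$\frac{n_{K+1}(p_{K+1}-S)^2}{\sum_{k=1}^{K+1}n_kp_k^2}\longrightarrow\rho(S)^2.$$

*Proof.* Define $\Lambda_1,\dots,\Lambda_K$ by
$$a_kr_k\Lambda_k=p_k^2+b\sum_{j<k}\Lambda_j(p_k-s_j).\tag{3.6}$$
Multiply (3.5) by $\Lambda_k$ and sum over $k\le K$. The double sums cancel except for the terms with $l=K+1$, and therefore
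$$\sum_{k=1}^{K+1}n_kp_k^2=n_{K+1}\Big(p_{K+1}^2+b\sum_{k\le K}\Lambda_k(p_{K+1}-s_k)\Big).\tag{3.7}$$

For every real $p$, with $\alpha,\beta,A$ on the left evaluated at $s$,
$$(\alpha(p-s)-\beta)^2+2A(p-s)(1-p+s)=p^2+\int_0^s2A(y)(p-y)\,dy.\tag{3.8}$$
Indeed, the two sides agree at $s=0$, and their derivatives agree by (3.2). At $(s,p)=(s_k,p_k)$ the left side equals $2A(s_k)r_k(a_k+b)$. The integral differs from its left Riemann sum by $O(bs_k)$.

Put $\Delta_k=|\Lambda_k-2A(s_k)|$. Subtracting from (3.6) gives
$$a_kr_k\Delta_k\le Cbp_k+bp_k\sum_{j<k}\Delta_j .$$
Here $a_k\ge1/2$ and $p_k\le Cr_k$, with $C$ independent of $k$ and $K$. The discrete Gronwall inequality yields $\max_k\Delta_k=O(b)$.

The bracket in (3.7) thus converges to the value of (3.8) at $(s,p)=(\bar s,\bar s+1)$, which is $\bar\alpha^2(1-\bar r)^2$. Finally, $p_{K+1}-S=1-\bar r$. □

Fix $\rho'\in(0,\rho(S))$ and choose $K$ such that
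$$\sqrt{n_{K+1}}\,(p_{K+1}-S)>\rho'\Big(\sum_kn_kp_k^2\Big)^{1/2}.\tag{3.9}$$
From now on we use only (3.4), (3.5), (3.9) and $0<r_1<\dots<r_K<1-b$. We may therefore perturb $b$ and the $r_k$ to rational numbers, and then scale the weights so that all $n_k$ are integers.

Let $n=\sum_kn_k$, and divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_{K+1}$ of sizes $n_k$. Define $\hat x\in\mathbb R^n$ by $\hat x_i=p_k$ for $i\in I_k$. Its coordinates are positive and nondecreasing. For $k\le K$, put
$$\ell_k(x)=a_k\sum_{i\in I_k}x_i-b\sum_{l>k}\sum_{i\in I_l}x_i,\qquad m_k=\ell_k(\mathbf 1),$$
where $\mathbf 1=(1,\dots,1)$. By (3.5),
$$\ell_k(\hat x)=s_km_k,\qquad m_k=\frac b{r_k}\sum_{l>k}n_l(p_l-p_k),\qquad m_1>\dots>m_K>0.\tag{3.10}$$

Fix a smooth convex function $\phi$ with $\phi=0$ on $(-\infty,-1]$ and $\phi'=1$ on $[0,\infty)$. For $\varepsilon>0$, define $f_\varepsilon\in\mathcal F_1$ by
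$$f_\varepsilon(x)=\tfrac12\|x\|^2+\varepsilon\sum_{k=1}^K\phi(\ell_k(x)/\varepsilon).$$
Write $w=x-\hat x$, $\chi_k=1-\phi'(\ell_k(x)/\varepsilon)\in[0,1]$ and $\chi_{K+1}=0$. Note that $\chi_k>0$ implies $\ell_k(x)<0$. Since $p_k+a_k-s_{k-1}=1$,
$$\partial_if_\varepsilon(x)=1+w_i-a_k\chi_k+b\sum_{j<k}\chi_j\qquad(i\in I_k).\tag{3.11}$$
In particular, $\nabla f_\varepsilon(\hat x)=\mathbf 1$ and $w_i\le\partial_if_\varepsilon\le w_i+1+s_K$.

**Lemma 3.3.** *Let $C_1=1+bn/m_K$ and $\delta\ge0$. Suppose that $w_i\le\delta$ for all $i$, and that $w_i\le w_{i'}+\delta$ whenever $i'<i$. Then $\partial_if_\varepsilon(x)\le1+C_1\delta$ for all $i$.*

*Proof.* Let $i\in I_k$. We consider two cases.

*Case 1:* $\chi_j=0$ for all $j<k$. Then (3.11) gives $\partial_if_\varepsilon\le1+\delta$.

*Case 2:* there is a largest $j<k$ with $\chi_j>0$. Let $y=\min_{i'\in I_j}w_{i'}$. All coordinates of $w$ in later blocks are at most $y+\delta$, so
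$$0>\ell_j(x)\ge(s_j+y)m_j-bn\delta.$$
Hence $w_i\le y+\delta\le-s_j+C_1\delta$. The last term in (3.11) is at most $s_j$, and the claim follows. □

If the trajectory stayed in the polyhedron of Lemma 3.3, then by (2.3) no coordinate could decrease at a speed much greater than one. A general schedule may drive it out. Barriers would keep it in, but a rebound from a barrier can increase the speed of a coordinate.

We deal with the constraints $w_i\le w_{i'}+\delta$ by using Toda barriers, at which neighboring coordinates essentially exchange their velocities. We deal with $w_i\le\delta$ by adding a long row of coordinates at rest, which carries upward motion away without returning it.

Let $N\ge1$, $\eta>0$, $d=N+n$ and $x_0=(0,\hat x)\in\mathbb R^N\times\mathbb R^n$. For $x\in\mathbb R^d$, write $w=x-x_0$ and
$$q_i=w_i+(N-i)\eta,\qquad e_i=\exp\frac{q_{i+1}-q_i}\varepsilon\quad(1\le i<d),\qquad e_0=e_d=0.$$
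Define
$$g_\varepsilon(x)=\frac12\sum_{i\le N}x_i^2+f_\varepsilon(x_{N+1},\dots,x_d)+\sum_{i=1}^{d-1}e_i .$$
This function is smooth and $1$-strongly convex.

**Lemma 3.4.** *Let $\sigma$ be a schedule on $(0,S]$ and let $0<\delta\le1/(4C_1)$. There exist $N$ and $\eta$ such that, for all small $\varepsilon$, the solution of (2.2) for $g_\varepsilon$ starting at $x_0$ exists on $[0,S]$ and satisfies*
$$u_i(s)\le1+2C_1\delta+o(1)\qquad(\varepsilon\to0),$$
*uniformly in $i$ and $s$.*

*Proof.* We require $\eta\le\min\{S,\delta/(2n)\}$, and we fix $\eta$ and $N$ in Step 3. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with all other data fixed. Write
$$\partial_ig_\varepsilon=G_i+(e_{i-1}-e_i)/\varepsilon .$$
Then $G_i=w_i$ for $i\le N$, and $w_i\le G_i\le w_i+1+s_K$ for $i>N$.

*Step 1: the initial interval.* Let $\tau=\eta/8$. As long as $s\le\tau$ and all $|u_i|\le2$, we have $|w_i|\le\eta/4$. Hence $q_{i+1}-q_i\le-\eta/2$ and $e_i/\varepsilon=o(1)$. Lemma 3.3 gives $|G_i|\le1+2C_1\delta\le3/2$. By (2.3),
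$$|u_i|\le1+2C_1\delta+o(1)<2,$$
so these bounds hold on all of $[0,\tau]$. For $i\le N$, (2.3) also gives $\sup|u_i|\le\tau\sup|u_i|+o(1)$ on this interval. Thus $u_i$ and $w_i$ are $o(1)$ there for $i\le N$.

*Step 2: a perturbed Lax equation.* On $[\tau,S]$, the schedule is bounded above and away from zero. By mollification, choose positive $C^1$ functions $\nu=\nu_\varepsilon$ on this interval with $\nu\to\sigma$ uniformly and $\nu'=O(\varepsilon^{-1/4})$. Following Flaschka [5], define a symmetric tridiagonal matrix $J$ and a skew-symmetric tridiagonal matrix $B$ by
$$J_{ii}=u_i,\qquad J_{i,i+1}=\sqrt{\nu e_i},\qquad B_{i,i+1}=-\frac{\sqrt{\nu e_i}}{2\varepsilon}.$$
The commutator $[B,J]$ is symmetric and tridiagonal, with
$$[B,J]_{ii}=\frac{\nu(e_{i-1}-e_i)}\varepsilon,\qquad [B,J]_{i,i+1}=\frac{\sqrt{\nu e_i}\,(u_i-u_{i+1})}{2\varepsilon}.$$
Since $e_i'=e_i(u_i-u_{i+1})/\varepsilon$, it follows that
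$$J'=[B,J]+\sigma(D-J)+R,\qquad D=\operatorname{diag}(G_i).\tag{3.12}$$
Here $R$ is symmetric and tridiagonal, with
$$R_{ii}=(\sigma-\nu)\frac{e_{i-1}-e_i}\varepsilon,\qquad R_{i,i+1}=\Big(\sigma+\frac{\nu'}{2\nu}\Big)\sqrt{\nu e_i}.$$

Put $M=2S+3$. By Step 1, the operator norm of $J(\tau)$ is at most $1+2C_1\delta+o(1)$. Let $[\tau,S']\subseteq[\tau,S]$ be the maximal interval on which the solution exists and $\|J\|\le M$. On this interval, $|u_i|\le M$, $|w_i|\le MS$ and $e_i\le M^2/\nu=O(1)$. The last bound implies, for small $\varepsilon$,
$$w_{i+1}\le w_i+2\eta.\tag{3.13}$$
Summing the equations for $u_1,\dots,u_k$ gives
$$\frac{\sigma e_k}\varepsilon=\sum_{i\le k}\big(\sigma(G_i-u_i)-u_i'\big).$$
Integrating this identity, and then using the Cauchy–Schwarz inequality, we obtain
$$\int_\tau^{S'}e_k\,ds=O(\varepsilon),\qquad\int_\tau^{S'}\|R\|\,ds=o(1).\tag{3.14}$$

*Step 3: the trajectory stays in the polyhedron.* Put
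$$\Gamma=\operatorname{diag}(e^{q_i}),\qquad P=\sum_ie^{q_i}w_i^2,\qquad Q=\operatorname{tr}(\Gamma J^2)\ge\sum_ie^{q_i}u_i^2 .$$
For $i>N$ we have $q_i\le MS$. Together with Step 1, this gives a constant $C_2$, depending only on $n$, $S$ and $s_K$, which for small $\varepsilon$ bounds $P(\tau)$, $Q(\tau)$ and $\sum_{i>N}e^{q_i}G_i^2$ on $[\tau,S']$.

Differentiating gives $P'\le(M+1)P+Q$. By (3.12),
$$Q'=\operatorname{tr}(\Gamma'J^2)+\operatorname{tr}([\Gamma,B]J^2)+\sigma\operatorname{tr}\big(\Gamma(DJ+JD-2J^2)\big)+\operatorname{tr}\big(\Gamma(RJ+JR)\big).$$
The first term is at most $MQ$. The nonzero entries of $[\Gamma,B]$ are $O(|\log e_i|\sqrt{e_i})=O(e_i^{1/4})$. By (3.14), the second and fourth terms are therefore $o(1)$ in $L^1(\tau,S')$. Since $DJ+JD-2J^2\preceq D^2-J^2$, the third term is at most $\sigma(P+C_2-Q)$.

Variation of constants now gives, for small $\varepsilon$,
$$Q(s)\le e^{MS}\Big(\max_{[\tau,s]}P+C_2+1\Big).$$
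Insert this into the inequality for $P'$ and apply Gronwall's inequality. We obtain $P\le C_3$ on $[\tau,S']$, where $C_3$ depends only on $n$, $S$ and $s_K$. As $C_3$ does not depend on $\eta$ or $N$, we can choose first $\eta$ and then $N$ so that
$$\frac{\delta^3}{16\eta}>C_3,\qquad\frac{\delta^2}4e^{(N-1)\eta}>C_3.$$

Suppose that $w_i\ge\delta$ for some $i\le N$. By (3.13), $w_j\ge\delta/2$ for all $j\ge1$ with $i-\delta/(4\eta)\le j\le i$. If $j=1$ is among these indices, then $P\ge e^{(N-1)\eta}\delta^2/4$. Otherwise there are at least $\delta/(4\eta)$ of them, each with $q_j\ge0$, and $P\ge\delta^3/(16\eta)$. Both alternatives contradict $P\le C_3$.

Hence $w_i<\delta$ for $i\le N$. By (3.13) and $2n\eta\le\delta$, the last $n$ coordinates satisfy the hypotheses of Lemma 3.3 with $2\delta$ in place of $\delta$. Therefore
$$D\preceq(1+2C_1\delta)I\quad\text{on }[\tau,S'].\tag{3.15}$$

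*Step 4: the velocity bound.* Let $U'=BU$ and $U(\tau)=I$. The matrix $U$ is orthogonal, and by (3.12) the matrix $\tilde J=U^\top JU$ satisfies
$$\tilde J'=\sigma(U^\top DU-\tilde J)+U^\top RU.$$
By (3.14), $\tilde J(s)$ is within $o(1)$ of a convex combination of $J(\tau)$ and earlier values of $U^\top DU$. Thus (3.15) gives
$$u_i\le\lambda_{\max}(J)\le1+2C_1\delta+o(1)\le2 .$$
It follows that $G_i\ge w_i\ge-2S$. The same convex combination then gives $\lambda_{\min}(J)\ge-2S-2-o(1)$. Hence $\|J\|<M$ on $[\tau,S']$ for small $\varepsilon$, and maximality forces $S'=S$. □

We can now state the main result.

**Theorem 3.1** (Exact value for prescribed schedules)**.** *For every $\mu>0$, $S>0$ and $c_0\in[0,1]$,*
$$W_\mu(S)=\rho(\mu S).$$
*Moreover, for every schedule on $(0,S]$ and every $\rho'\in(0,\rho(\mu S))$, there are $f\in\mathcal F_\mu$ and $x_0\neq x^*$ such that $\|x(s)-x^*\|>\rho'\|x_0-x^*\|$ for all $s\in[0,S]$.*

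*Proof.* By Lemma 3.1, it suffices to prove the second assertion. Take $g_\varepsilon$ and $x_0$ from Lemma 3.4. Each of the last $n_{K+1}$ coordinates satisfies
$$x_i(s)\ge p_{K+1}-(1+2C_1\delta+o(1))S\qquad(0\le s\le S).$$

The gradient of $g_\varepsilon$ is only locally Lipschitz. Choose a positive number larger than every argument of the exponentials along the trajectory. Beyond that number, replace the exponential function by its second-order Taylor polynomial there. The resulting function $f$ belongs to $\mathcal F_1$ and has the same trajectory.

Since the coordinates of $x_0$ are nondecreasing,
$$f(0)\le K\varepsilon\phi(0)+de^{-\eta/\varepsilon}.$$
As $f\ge\frac12\|\cdot\|^2$, this gives $\|x^*\|=o(1)$. Finally, $\|x_0\|^2=\sum_kn_kp_k^2$. The assertion follows from (3.9) by taking first $\delta$ and then $\varepsilon$ small. □

In this proof $\varepsilon$ depends on the schedule. When $\omega\ge4\mu\theta$, no barriers are needed, and a single function defeats all gains.

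**Theorem 3.2** (Feedback gains)**.** *Let $S>0$ and $\rho'\in(0,\rho(\mu S))$. There are $f\in\mathcal F_\mu$ and $x_0\ne x^*$ such that every solution of (2.1) with $\omega\ge4\mu\theta$ satisfies*
$$\|x(t)-x^*\|>\rho'\|x_0-x^*\|\quad\text{whenever }s(t)\le S.$$

*Proof.* First consider the scalar system
$$\dot y=\theta v,\qquad\dot v=\omega(F(t)-y-v),\qquad y(t_0)=0,\quad v(t_0)\ge0,\tag{3.16}$$
with $F\ge0$. For $z=v+2y$ it becomes
$$\dot y=\theta z-2\theta y,\qquad\dot z=\omega F+(\omega-4\theta)y-(\omega-2\theta)z.$$
The off-diagonal coefficients and the forcing are nonnegative, so $y\ge0$.

Take $f=f_\varepsilon$ and $x_0=\hat x$. By (3.11), the coordinates within a block remain equal. Let $\xi=-w_i$ for $i\in I_{K+1}$. It solves (3.16) with $F=1+b\sum_j\chi_j$ and $v(t_0)=c_0$, so $\xi\ge0$. Let $y_j\ge0$ solve (3.16) with $F=\chi_j$ and $v(t_0)=0$. Subtracting the equations of the last block from those of the others gives
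$$x=\hat x-\xi\mathbf 1+\sum_{j=1}^Ky_jE_j,\qquad E_j=a_j\mathbf 1_{I_j}+b\mathbf 1_{I_1\cup\dots\cup I_j}.$$

We have $\ell_k(E_j)=0$ for $j<k$, $\ell_k(E_k)>0$, and $\ell_k(E_j)=b(m_k-m_j)>0$ for $j>k$. By (3.10), it follows that $\ell_k(x)\ge(s_k-\xi)m_k$. Thus $\chi_k>0$ implies $s_k<\xi$, and so $b\sum_k\chi_k\le\xi$.

For $i\in I_{K+1}$, (3.11) now gives $\partial_if\le1$. Hence $u_i\le1$ and $x_i(t)\ge p_{K+1}-s(t)$. Since $\|x^*\|^2\le2K\varepsilon\phi(0)$, the result follows from (3.9) for small $\varepsilon$. □

**Remark 3.1** (Selection of the ratio of the gains)**.** The schedule $\sigma_*$ attains the exponent $3\mu/2$ and stays above $9\mu/2$. Much larger ratios lose almost all of this advantage. Suppose that $\omega\ge L\theta$ with $L\ge4\mu$, as under hypothesis (2) of [9, Theorem 3.1] for such $L$. Along an eigendirection of curvature $\mu$ of a quadratic, the quotient $k=u/x$ satisfies $\dot k=\omega(\mu-k)+\theta k^2$ and $k(t_0)\le\mu$. It therefore never exceeds
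$$k_-=\frac{2\mu}{1+\sqrt{1-4\mu/L}},$$
and $|x(t)|\ge e^{-k_-s(t)}|x_0|$. Under that hypothesis, the acceleration factor at equal total gain is at most $1+O(\mu/L)$.

## 4. QUADRATIC OBJECTIVES AND SETTLING TIMES

This section places no restriction on the ratio of the gains. For $0<\mu<L$, let $\mathcal Q_{\mu,L}$ be the set of quadratics, in any dimension, whose Hessian has spectrum in $[\mu,L]$. Put
$$\gamma=\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu},\qquad\bar\mu=\gamma\sqrt{\mu L}.$$
The ratio $\bar\mu/\mu$ decreases to $2$ as $L/\mu\to\infty$.

**Theorem 4.1** (Arbitrary gains)**.** *The following hold:*

*(1) For all $S>0$ and $\varepsilon\in(0,1)$, there are $f\in\mathcal Q_{\mu,L}$ and $x_0\ne x^*$ such that every solution of (2.1) satisfies*
$$\|x(t)-x^*\|\ge(1-\varepsilon)e^{-\bar\mu s(t)}\|x_0-x^*\|\quad\text{whenever }s(t)\le S.$$
*For another choice of $x_0$, the same holds with gradient norms in place of distances.*

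*(2) For arbitrarily large $S$, there are prescribed gains of total gain $S$ that reduce the distance to $x^*$ by a factor at most $2e^{-\bar\mu S}$ on every $f\in\mathcal Q_{\mu,L}$.*

*Proof.* (1): Fix the gains and $t$. For $\lambda\in\mathbb C$, let $P(\lambda)=x(t)$, where $(x,u)$ solves the scalar system (2.1) with $\nabla f(x)=\lambda x$ and $x_0=1$. The function $P$ is entire and $P(0)=1$. Gronwall's inequality for $|\lambda|^{1/2}|x|+|u|$ shows that its order is at most $1/2$.

Its zeros are positive, by the usual Sturm–Liouville argument. Indeed, with $E=\exp\int_{t_0}^{\,\cdot}\omega$ we have $\frac d{dt}(Eu\bar x)=E(\lambda\omega|x|^2-\theta|u|^2)$. If $P(\lambda)=0$, then $x$ has moved, and
$$\lambda\Big(c_0+\int_{t_0}^tE\omega|x|^2\Big)=\int_{t_0}^tE\theta|u|^2>0.$$
Moreover, $c=\partial_\lambda u|_{\lambda=0}$ solves $\dot c=\omega(1-c)$ with $c(t_0)=c_0$, so $0\le c\le1$. Hadamard's factorization theorem gives
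$$P(\lambda)=\prod_j\Big(1-\frac\lambda{\lambda_j}\Big),\qquad\lambda_j>0,\qquad\sum_j\frac1{\lambda_j}=-P'(0)=\int_{t_0}^t\theta c\le s(t).\tag{4.1}$$

Let $\kappa=\gamma/\sinh\gamma<1$. Let $\mathfrak m$ be the image of the probability measure $\pi^{-1}(1+\kappa\cos\varphi)\,d\varphi$ on $[0,\pi]$ under the map $\varphi\mapsto\lambda$ given by
$$\frac1\lambda=\frac{\cosh\gamma+\cos\varphi}{\sqrt{\mu L}\,\sinh\gamma}.$$
It is supported on $[\mu,L]$. For real $y=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, we have the Fourier expansion
$$\log|2(\cos\varphi-y)|=\log|\zeta|-2\sum_{l\ge1}\frac{\operatorname{Re}\zeta^{-l}}l\cos l\varphi .$$
Hence the function $V(y)=\int\log|2(\cos\varphi-y)|\,d\mathfrak m+\kappa y$ vanishes on $[-1,1]$, and $V(\pm\cosh\vartheta)=\vartheta\pm\kappa\sinh\vartheta$ for $\vartheta\ge0$. In particular, $V(-\cosh\gamma)=0$ and $V\ge0$ on $[-\cosh\gamma,\infty)$.

Write $1/\lambda_j=(\cosh\gamma+y_j)/(\sqrt{\mu L}\sinh\gamma)$, so that $y_j>-\cosh\gamma$. Then
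$$\int\log\Big|1-\frac\lambda{\lambda_j}\Big|\,d\mathfrak m=V(y_j)-\kappa(y_j+\cosh\gamma)\ge-\frac{\bar\mu}{\lambda_j}.$$
Summing over $j$ and using (4.1) and Jensen's inequality gives $\int P^2\,d\mathfrak m\ge e^{-2\bar\mu s(t)}$.

When $s(t)\le S$, (4.1) gives $|P(\lambda)|\le e^{S|\lambda|}$ on $\mathbb C$. By Cauchy's estimate, all such functions $P^2$ are uniformly Lipschitz on $[\mu,L]$. There is therefore one finitely supported probability measure on $[\mu,L]$, with atoms $h_i$ and masses $\pi_i$, such that
$$\sum_i\pi_iP(h_i)^2\ge(1-\varepsilon)^2e^{-2\bar\mu s(t)}$$
for all of them. Take $f(x)=\frac12\sum_ih_ix_i^2$. For distances take $x_{0,i}=\sqrt{\pi_i}$, and for gradient norms take $x_{0,i}=\sqrt{\pi_i}/h_i$.

(2): We use the classical Chebyshev steps [16]. Let $\lambda_1,\dots,\lambda_l$ be the zeros of the Chebyshev polynomial of degree $l$ on $[\mu,L]$. Then
$$\max_{\lambda\in[\mu,L]}\prod_j\Big|1-\frac\lambda{\lambda_j}\Big|=\frac1{\cosh l\gamma},\qquad S:=\sum_j\frac1{\lambda_j}=\frac{l\tanh l\gamma}{\sqrt{\mu L}},$$
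and $1/\cosh l\gamma<2e^{-\bar\mu S}$. Alternate long phases with $(\theta,\omega)=(0,1)$ and phases of length $1/\lambda_j$ with $(\theta,\omega)=(1,0)$. The total gain is $S$. As the long phases lengthen, $P$ converges to this product uniformly on $[\mu,L]$. □

We now compare settling times. Let $\Psi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, let $a\ge0$ be continuous, and suppose that
$$\Theta=\int_0^{g_0}\frac{dg}{g\Psi(g)}<\infty.$$
Along the first-order flow with gain $\theta=a(t)\Psi(\|\nabla f\|)$, we have $\frac d{dt}\|\nabla f\|\le-\mu\theta\|\nabla f\|$. If $\|\nabla f(x_0)\|=g_0$, that flow has therefore settled once $\int_{t_0}^ta\ge\Theta/\mu$.

**Corollary 4.1.** *For every $\varepsilon>0$, there are $f\in\mathcal Q_{\mu,L}$ and $x_0$ with $\|\nabla f(x_0)\|=g_0$ that have the following property. If a solution of (2.1) satisfies $\theta\le a(t)\Psi(\|\nabla f(x)\|)$ and $x(t)\to x^*$ as $t\uparrow T$, then, whatever $\omega$ is,*
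$$\int_{t_0}^Ta(t)\,dt\ge(1-\varepsilon)\frac\Theta{\bar\mu}.$$

*Proof.* Apply Theorem 4.1(1) for gradient norms, with parameters $S$ and $\varepsilon'$, and scale $x_0$. Convergence to $x^*$ forces $s(t)$ to exceed $S$ before $T$. Until then, $\dot s\le a(t)\Psi((1-\varepsilon')g_0e^{-\bar\mu s})$. Hence
$$\int_{t_0}^Ta\,dt\ge\int_0^S\frac{ds}{\Psi((1-\varepsilon')g_0e^{-\bar\mu s})}.$$
The right side tends to $\Theta/\bar\mu$ as $S\to\infty$ and $\varepsilon'\to0$. □

The singular term in the gain of [9] has an envelope of this kind, with $\Psi(g)=g^{-p}$. Its term that grows at infinity is covered only where it stays bounded. Theorem 4.1 itself has no such restriction.

**Example 4.1** (Size of the improvement)**.** The table lists $\mu$ times the infimal total gain that guarantees a reduction factor $\rho$ on $\mathcal F_\mu$. The entries are computed from $\log(1/\rho)$ and (3.1).

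| $\rho$ | Gradient flow | Best schedule | Ratio |
|---|---|---|---|
| $10^{-1}$ | 2.30 | 1.74 | 1.33 |
| $10^{-3}$ | 6.91 | 4.81 | 1.44 |
| $10^{-6}$ | 13.82 | 9.41 | 1.47 |

For quadratics with $L/\mu=100$, such as ridge regression problems with this condition number, the best worst-case asymptotic factor over all gains is $10\log(11/9)\approx2.007$.

## 5. CONCLUSION

At equal total gain, prescribed positive continuous schedules improve the worst-case exponent of the gradient flow on $\mathcal F_\mu$ by a factor of exactly $3/2$, and (3.1) gives the exact value at every finite gain. The same lower bound holds for feedback with $\omega\ge4\mu\theta$. On ill-conditioned quadratics, the best factor over all gains tends to $2$. These results concern gain and not the number of gradient evaluations, so they are consistent with discrete acceleration, where momentum permits a larger gain per step.

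Two cases are not settled here. For feedback that violates $\omega\ge4\mu\theta$, we only place the best factor on $\mathcal F_\mu$ between $3/2$ and $2$. The exact value for nonquadratic functions with a fixed smoothness constant is also not determined.
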